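\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\ra}{\rightarrow}
\newcommand{\lra}{\longrightarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\ve}{\vdash_{\varepsilon}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\nat}{\mathit{nat}}
\newcommand{\bool}{\mathit{bool}}
\newcommand{\Set}{\mathit{Set}}
\newcommand{\El}{\mathit{El}}
\newcommand{\prop}{\mathit{prop}}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\Prf}{\mathit{Prf}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\sub}{\mathit{sub}}
\newcommand{\pair}{\mathit{pair}}
\newcommand{\fst}{\mathit{fst}}
\newcommand{\snd}{\mathit{snd}}
\newcommand{\one}{\mathit{one}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
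\newtheorem{lemma}{Lemma}[section]
\newenvironment{example}{\medskip\noindent{\em Example.}}{\medskip}

\title{What a Name Clash Proves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dowek's presentation of Pure type systems with arbitrary contexts still
makes sense when a variable is declared several times. We ask what such
name clashes prove when the added declarations all have inhabited types,
so that they would be harmless under distinct names. Declaring one name
at the types of the two projections proves the excluded middle in an
encoding, in the $\lambda\Pi$-calculus, of intuitionistic logic with
subsets and propositional extensionality. It also makes a consistent
context of the Calculus of constructions inconsistent. In the other
direction, in every Pure type system, such declarations can be eliminated
in favour of a choice operator that commutes with products. Hence they are
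sound for the set-theoretic models of predicative systems and, in the
encoding above, the first-order formulas they prove are exactly the
classical theorems. In the Calculus of constructions, the terms typable
in a well-formed context with clashes remain strongly normalizing.
\end{abstract}

\section{Introduction}

Suppose that one library declares $c:\nat \ra \nat$ and another declares
$c:\bool \ra \bool$. In the simply typed lambda-calculus, we can put both
declarations in the same context without much effect. The term $(c~0)$
gets the type $\nat$, the term $(c~\mathit{true})$ gets the type $\bool$,
and a typing derivation tells us how to rename the occurrences of $c$
apart.

With dependent types, the occurrences of $c$ also appear in types. There
they are compared by conversion, and conversion does not know which
declaration was used to type them.

\subsection{Compatible Contexts}

Dowek \cite{Dowek} presents Pure type systems with the six rules of
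Figure \ref{rules}. The type of a variable is checked when the variable is
used, by the rule (var'), so that a context can be an unordered set and
can contain ill-typed declarations. He proves, for functional systems,
that this is safe: a derivable judgement is also derivable with the usual
rules, in a suitably ordered part of its context.

\begin{figure}[t]
\[
\frac{}{\Gamma \vdash s_1:s_2}~\text{(sort')}~\langle s_1,s_2\rangle \in \mathcal{A}
\qquad\qquad
\frac{\Gamma \vdash A:s}{\Gamma \vdash x:A}~\text{(var')}~x:A \in \Gamma
\]
\[
\frac{\Gamma \vdash A:s_1 \quad \Gamma,x:A \vdash B:s_2}
     {\Gamma \vdash (x:A)\ra B:s_3}
~\text{(prod)}~\langle s_1,s_2,s_3\rangle \in \mathcal{R}
\]
\[
\frac{\Gamma \vdash A:s_1 \quad \Gamma,x:A \vdash B:s_2 \quad \Gamma,x:A \vdash t:B}
     {\Gamma \vdash \lambda x:A~t:(x:A)\ra B}
~\text{(abs)}~\langle s_1,s_2,s_3\rangle \in \mathcal{R}
\]
\[
\frac{\Gamma \vdash t:(x:A)\ra B \quad \Gamma \vdash u:A}
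     {\Gamma \vdash t~u:(u/x)B}~\text{(app)}
\qquad\qquad
\frac{\Gamma \vdash t:A \quad \Gamma \vdash B:s}{\Gamma \vdash t:B}
~\text{(conv)}~A \equiv_\beta B
\]
\caption{The system $\T'$. In (prod) and (abs), $x$ does not occur in
$\Gamma$.\label{rules}}
\end{figure}

One of his motivations, which goes back to Sacerdoti Coen
\cite{Sacerdoti}, is to merge two developments by taking the union of
their contexts. A single condition on contexts remains for this: they
must be \emph{compatible}, that is, they must not give two types to the
same name. Yet the rule (var') can be applied without this condition.
What happens if we drop it too?

If one library assumes $c = 0$ and the other assumes $c = 1$, the union
is of course contradictory. But the axioms are to blame, and this happens
with compatible contexts as well. To isolate the effect of the clash, we
extend a context only with declarations $c:A$ such that $A$ is
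\emph{already inhabited}. We call this an inhabited extension. When the
new names are distinct, an inhabited extension proves nothing new, as each
name can be replaced with an inhabitant of its type. Our question is what
it proves when they are not.

\subsection{Name Clashes and Choice}

Consider, in the Calculus of constructions, the two declarations
\[
c:(X~Y:*) \ra X \ra Y \ra X
\qquad\qquad
c:(X~Y:*) \ra X \ra Y \ra Y
\]
Their types are inhabited by the two projections. When $X$ and $Y$ are the
same type, the two readings of $(c~X~Y~x~y)$ are the same term, so they
are equal by reflexivity. The two projections do not have this property.
The clash thus asserts that we can choose an element in $X$ and an element
in $Y$, in such a way that the choices agree when $X$ is $Y$. This is a
form of the axiom of choice, and it has the following consequences.
\begin{itemize}
\item In an encoding, in the $\lambda\Pi$-calculus, of intuitionistic
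  logic with subsets and propositional extensionality, this clash proves
  the excluded middle (Theorem \ref{em}).
\item In the Calculus of constructions, it makes a consistent theory of
  numbers and subsets inconsistent (Theorem \ref{inconsistent}).
\item If we add a singleton set to either theory, two clashes define an
  operator that chooses an element in each inhabited set, independently
  of the witness it is given (Theorem \ref{choice}).
\end{itemize}

One could fear worse. With primitive dependent sums and unannotated
projections, the declarations $c:\Sigma n~(n = 0)$ and $c:\Sigma n~(n=1)$
would give $0 = \pi_1 c = 1$ at once. Our main result is that, in a Pure
type system, a choice operator accounts for everything that an inhabited
extension does.
\begin{itemize}
\item In every Pure type system, functional or not, normalizing or not,
  the names declared in an inhabited extension can be eliminated in favour
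  of a choice operator that commutes with products
  (Theorem \ref{main}).
\item In predicative systems, inhabited extensions are therefore sound for
  set-theoretic models (Theorem \ref{sets}). In the encoding above, the
  first-order formulas provable in some inhabited extension are exactly
  the classical theorems (Theorem \ref{exact}).
\item In the Calculus of constructions, the terms typable in a well-formed
  context with clashes are strongly normalizing, and the inhabited
  extensions of the empty context are consistent (Theorem \ref{cc}).
\end{itemize}
Theorem \ref{choice} is only a partial converse of Theorem \ref{main}: it
gives a provable equation, while the operator of Theorem \ref{main} comes
with computation rules. We do not claim that the two have the same strength
over every context. Our models are built in set theory with global choice
and a sequence of Grothendieck universes.

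\subsection{Previous Work}

A name with several types is an overloaded name, or a variable with an
intersection type. Whether the different typings of a program have the
same meaning is Reynolds' coherence problem \cite{Reynolds}. For merges of
given terms, coherence fails when their types overlap \cite{Dunfield}, and
it is recovered by requiring the types to be disjoint \cite{Oliveira}.
Conservativity has also been studied for overloaded definitions in
higher-order logic \cite{Obua}, where each occurrence of a constant
carries its type. Here the names have no definitions, their types may
overlap, and dependent types make coherence a statement that proofs can
use.

That choice implies the excluded middle is due to Diaconescu
\cite{Diaconescu}. In type theory, global choice alone does not suffice
for this \cite{Park}, and we use propositional extensionality. Kraus,
Escard\'o, Coquand, and Altenkirch \cite{KECA} show that, if every type has
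a constant endofunction, then equality is decidable. The proof of Lemma
\ref{decide} adapts theirs. The diagonal argument in Theorem
\ref{inconsistent} is the one used for Girard's operator $J$
\cite{HarperMitchell}, and it is close to the derivation of proof
irrelevance from choice and the excluded middle by Barbanera and Berardi
\cite{BB}.

The rule that makes our choice operator commute with products is the rule
for exceptions of P\'edrot and Tabareau \cite{PT}, who interpret types as
pointed types. Section \ref{seccc} uses this idea, in the format of the
parametricity translation of Bernardy, Jansson, and Paterson \cite{BJP}.

The contribution of this paper is to show that a name clash, with no axiom
about the name, supplies the choice principle that these arguments need,
and that all clashes between inhabited declarations can be explained by
choice.

\section{Pure Type Systems with Clashes}

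We fix a set $\mathcal{S}$ of sorts, a set $\mathcal{A} \subseteq
\mathcal{S}^2$ of axioms, and a set $\mathcal{R} \subseteq \mathcal{S}^3$
of rules. We do not assume them functional. The terms are
\[ t = x \mid s \mid (x:A)\ra B \mid \lambda x:A~t \mid t~u \]
The Calculus of constructions has the sorts $*$ and $\Box$, the axiom
$\langle *,\Box\rangle$, and the four rules $\langle s_1,s_2,s_2\rangle$.
The $\lambda\Pi$-calculus keeps the two rules with $s_1 = *$.

A context is a finite sequence of declarations $x_1:A_1,\ldots,x_n:A_n$,
where the variables \emph{need not be distinct}. It is \emph{clash-free}
if they are.

\begin{definition}[The systems $\T'$ and $\T$]
The system $\T'$ is given in Figure \ref{rules}. The usual system $\T$
\cite{Barendregt} has clash-free contexts, and replaces (sort') and (var')
with
\[
\frac{}{\vdash s_1:s_2}~\langle s_1,s_2\rangle \in \mathcal{A}
\qquad
\frac{\Gamma \vdash A:s}{\Gamma,x:A \vdash x:A}~\text{\rm (start)}
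\qquad
\frac{\Gamma \vdash t:A \quad \Gamma \vdash B:s}{\Gamma,x:B \vdash t:A}
~\text{\rm (weak)}
\]
\end{definition}

Unless stated otherwise, $\vdash$ refers to $\T'$. In \cite{Dowek}, each
variable also has a sort, which must be the sort $s$ of the rule (var').
We omit this restriction. All the clashes of Section \ref{secchoice}
satisfy it.

\begin{definition}[Well-formed]
The context $x_1:A_1,\ldots,x_n:A_n$ is well-formed if, for each $i$,
there is a sort $s$ such that
$x_1:A_1,\ldots,x_{i-1}:A_{i-1} \vdash A_i:s$.
\end{definition}

In a well-formed clash-free context, $\T$ and $\T'$ derive the same
judgements. One direction follows from thinning below. The other is Lemma
3.2 of \cite{Dowek}, applied to the successive prefixes of the context. Its
proof does not use functionality.

\begin{lemma}[Thinning and substitution]\label{subst}
Assume $\Delta \vdash t:A$.
\begin{enumerate}
\item If every declaration of $\Delta$ is in $\Gamma$, then
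  $\Gamma \vdash t:A$.
\item If $\sigma$ is a substitution such that
  $\Gamma \vdash \sigma x:\sigma B$ for every $x:B$ in $\Delta$, then
  $\Gamma \vdash \sigma t:\sigma A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both are by induction on the derivation, renaming the bound variables. In
the second, to go under a binder $x:C$, we get
$\Gamma,x:\sigma C \vdash x:\sigma C$ from the induction hypothesis for
$\Delta \vdash C:s_1$, thinning, and (var').
\end{proof}

In particular, the concatenation of two well-formed contexts is
well-formed, whether or not they are compatible.

\begin{definition}[Inhabited extension]
Let $\Gamma$ be well-formed and clash-free. A context
$\Gamma,c_1:A_1,\ldots,c_n:A_n$ is an inhabited extension of $\Gamma$ if
it is well-formed, no $c_i$ is declared in $\Gamma$, and, for each $i$,
there is a term $w_i$ such that
$\Gamma,c_1:A_1,\ldots,c_{i-1}:A_{i-1} \vdash w_i:A_i$.
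\end{definition}

If the $c_i$ are distinct, we can substitute $w_n$ for $c_n$, then
$w_{n-1}$ for $c_{n-1}$, and so on. So a type of $\Gamma$ that is inhabited
in the extension is inhabited in $\Gamma$.

\begin{example}
Let $\Gamma = \nat:*,0:\nat$. The context $\Gamma,c:\nat,c:\nat\ra\nat$ is
an inhabited extension of $\Gamma$, where $(c~c)$ has the type $\nat$.
\end{example}

\section{From Clashes to Choice}\label{secchoice}

We consider two well-formed clash-free contexts, which share the
declarations
\[
\begin{array}{l}
\nat:\Set \qquad 0:\El~\nat \qquad \suc:\El~\nat \ra \El~\nat\\
\mathit{ne}:(n:\El~\nat) \ra \Prf~(\neg(\suc~n = n))\\
\sub:(a:\Set) \ra (\El~a \ra \Prop) \ra \Set\\
\pair:(a:\Set) \ra (P:\El~a \ra \Prop) \ra (x:\El~a) \ra \Prf~(P~x) \ra \El~(\sub~a~P)\\
\fst:(a:\Set) \ra (P:\El~a \ra \Prop) \ra \El~(\sub~a~P) \ra \El~a\\
\snd:(a:\Set) \ra (P:\El~a \ra \Prop) \ra (y:\El~(\sub~a~P)) \ra \Prf~(P~(\fst~a~P~y))
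\end{array}
\]
There are no computation rules. We write $1$ for $(\suc~0)$, $\neg p$ for
$p \Rightarrow \bot$, and $\top$ for $\neg\bot$.

\begin{definition}[The context $\HH$]
The context $\HH$ of the $\lambda\Pi$-calculus declares $\Set:*$,
$\El:\Set \ra *$, $\prop:\Set$, and $\Prf:\Prop \ra *$, where $\Prop$
stands for $\El~\prop$. It then declares
\begin{itemize}
\item $\bot:\Prop$ and ${\Rightarrow},{\wedge},{\vee}:\Prop\ra\Prop\ra\Prop$,
\item $\forall,\exists:(a:\Set) \ra (\El~a \ra \Prop) \ra \Prop$ and
  ${=}:(a:\Set) \ra \El~a \ra \El~a \ra \Prop$,
\item one variable for each rule of intuitionistic natural deduction,
  including reflexivity and Leibniz's rule for equality,
\item $\mathit{ext}:(p~q:\Prop) \ra \Prf~(p \Rightarrow q) \ra
  \Prf~(q \Rightarrow p) \ra \Prf~(p = q)$,
\end{itemize}
and ends with the eight shared declarations.
\end{definition}

\begin{definition}[The context $\CC$]
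The context $\CC$ of the Calculus of constructions consists of the eight
shared declarations, where $\Set$ and $\Prop$ stand for $*$, and $\El$ and
$\Prf$ are omitted. The connectives and quantifiers have their
impredicative definitions, in particular $\bot = (X:*) \ra X$. Equality,
at a type or at a kind, is Leibniz's equality.
\end{definition}

Let
\[
A_1 = (a~b:\Set) \ra \El~a \ra \El~b \ra \El~a
\qquad
A_2 = (a~b:\Set) \ra \El~a \ra \El~b \ra \El~b
\]
and $\Theta = (c:A_1,c:A_2)$. The contexts $\HH,\Theta$ and $\CC,\Theta$ are
inhabited extensions of $\HH$ and $\CC$. To reason in the usual system, we
also consider the clash-free sequence
\[
\Theta' = c_1:A_1,~c_2:A_2,~
h:(a:\Set) \ra (x~y:\El~a) \ra \Prf~(c_1~a~a~x~y = c_2~a~a~x~y)
\]

\begin{lemma}[Agreement]\label{agree}
Let $\Gamma$ be $\HH$ or $\CC$. If $\Gamma \vdash A:s$ and $A$ is inhabited
in $\Gamma,\Theta'$, then $A$ is inhabited in $\Gamma,\Theta$.
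\end{lemma}

\begin{proof}
We substitute $c$ for both $c_1$ and $c_2$. The equation in the type of $h$
becomes $c~a~a~x~y = c~a~a~x~y$, so we can substitute a proof by
reflexivity for $h$. We conclude with Lemma \ref{subst}.
\end{proof}

\begin{lemma}[Deciding equality]\label{decide}
The proposition $x = y \vee \neg(x = y)$ is provable in $\HH,\Theta'$ for
$a:\Set$ and $x,y:\El~a$. It is provable in $\CC,\Theta'$ for $x,y:*$.
\end{lemma}

\begin{proof}
The same argument works in both cases. For $z$ of the same type as $x$ and
$y$, let
\[
P_z = \lambda n:\El~\nat~((n = 0 \wedge x = z) \vee (n = 1 \wedge z = y))
\qquad
b_z = \sub~\nat~P_z
\qquad
\varphi_z = \fst~\nat~P_z
\]
The propositions $(P_x~0)$ and $(P_y~1)$ are provable, so $\pair$ gives two
terms $p:\El~b_x$ and $q:\El~b_y$. Let
\[
m = \varphi_x~(c_1~b_x~b_y~p~q)
\qquad\qquad
n = \varphi_y~(c_2~b_x~b_y~p~q)
\]
and let $Q(z)$ be the proposition
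\[
\forall u:b_x~\forall v:b_z~
\big(\varphi_x~(c_1~b_x~b_z~u~v) = \varphi_z~(c_2~b_x~b_z~u~v)\big)
\]
The hypothesis $h$ gives $Q(x)$. So, by Leibniz's rule, $x = y$ implies
$Q(y)$, hence $m = n$.

With $\snd$, we get $(P_x~m)$ and $(P_y~n)$. The first implies
$m = 0 \vee x = y$, and the second implies $n = 1 \vee x = y$. Thus either
$x = y$, or $m = 0$ and $n = 1$. In the latter case, $x = y$ implies
$0 = 1$, which contradicts $(\mathit{ne}~0)$, so $\neg(x=y)$.
\end{proof}

\begin{theorem}\label{em}
The excluded middle $(p:\Prop) \ra \Prf~(p \vee \neg p)$ is not inhabited
in $\HH$, but it is inhabited in $\HH,\Theta$.
\end{theorem}

\begin{proof}
The presheaves over the two-element chain form a model of dependent type
theory with universes \cite{Hofmann,HS}. We interpret $\Set$ by a universe,
$*$ by a larger one, $\prop$ by the subobject classifier, $(\Prf~p)$ by the
subsingleton classified by $p$, $\nat$ by the natural numbers, and $\sub$
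by comprehension. The declarations of $\HH$ are then principles of the
internal logic of a topos. This topos is not Boolean, so the excluded
middle is not inhabited in $\HH$.

In $\HH,\Theta'$, Lemma \ref{decide} gives $p = \top \vee \neg(p = \top)$.
In the first case we have $p$. In the second we have $\neg p$, because $p$
implies $p = \top$ by $\mathit{ext}$. We conclude with Lemma \ref{agree}.
\end{proof}

\begin{theorem}\label{inconsistent}
The type $\bot$ is not inhabited in $\CC$, but it is inhabited in
$\CC,\Theta$.
\end{theorem}

\begin{proof}
In the realizability model of the Calculus of constructions
\cite{Streicher}, the elements of $*$ are the partial equivalence relations
on $\mathbb{N}$. They are closed under dependent sums, $\bot$ is empty, and
so is Leibniz's equality between two distinct elements. Interpreting
$\nat$ by $\mathbb{N}$ and $\sub$ by the dependent sum gives a model of
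$\CC$. So $\bot$ is not inhabited in $\CC$.

We now reason in $\CC,\Theta'$. Let $Z = (X:*) \ra X \ra \nat$ and, for
$X:*$, let
\[
R_X = \lambda g:X \ra Z~\big(X = Z \Rightarrow \forall z:Z~\exists x:X~(g~x = z)\big)
\qquad
T_X = \sub~(X \ra Z)~R_X
\]
The type $T_Z$ is inhabited, by pairing the identity with a proof that it
is surjective. For an arbitrary $X$, Lemma \ref{decide} gives
$X = Z \vee \neg(X = Z)$, and we can eliminate this disjunction into
$T_X:*$. If $X = Z$, we transport the inhabitant of $T_Z$ to $T_X$. If
$\neg(X = Z)$, the function $\lambda x:X~\lambda Y:*~\lambda y:Y~0$
satisfies $R_X$ vacuously. So there is a term $t:(X:*) \ra T_X$. Let
\[
g_X = \fst~(X \ra Z)~R_X~(t~X)
\qquad\qquad
\delta = \lambda X:*~\lambda x:X~(\suc~(g_X~x~X~x))
\]
We have $\delta:Z$. By $\snd$ and $Z = Z$, there exists $x:Z$ such that
$g_Z~x = \delta$. Then
\[
\delta~Z~x \equiv_\beta \suc~(g_Z~x~Z~x) = \suc~(\delta~Z~x)
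\]
which contradicts $\mathit{ne}$. We conclude with Lemma \ref{agree}.
\end{proof}

So $\CC,c:A_1$ and $\CC,c:A_2$ are two conservative extensions of a
consistent context, and their union is inconsistent.

The name $c$ chooses in two sets at a time, and its choices may depend on
the elements it is given. With a second clash, we can hide these elements.

\begin{theorem}\label{choice}
Let $\Gamma$ be $\HH$ or $\CC$, extended with a set $\one$, an element of
this set, and a proof of $\forall v:\one~\forall w:\one~(v = w)$. Then
$\Gamma$ has an inhabited extension, with two names and four declarations,
in which there is a term $k:(a:\Set) \ra \El~a \ra \El~a$ such that
$(a:\Set) \ra (x~y:\El~a) \ra \Prf~(k~a~x = k~a~y)$ is inhabited.
\end{theorem}

\begin{proof}
We first extend $\Gamma$ with four declarations whose types are inhabited,
\[
\begin{array}{ll}
m_1:(a:\Set) \ra \El~a \ra \El~a &
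f_1:(a:\Set) \ra \El~a \ra \El~\one \ra \El~a\\
m_2:(a:\Set) \ra \El~a \ra \El~\one\qquad &
f_2:(a:\Set) \ra \El~\one \ra \El~a \ra \El~a
\end{array}
\]
and with the hypothesis that, for all $a$, $x$, and $y$,
\[
f_1~a~(m_1~a~x)~(m_2~a~y) = f_2~a~(m_2~a~x)~(m_1~a~y)
\]
Call $l(x,y)$ and $r(x,y)$ the two sides of this equation, and let
$k = \lambda a:\Set~\lambda x:\El~a~l(x,x)$. As all the elements of $\one$
are equal, $l(x,y)$ does not depend on $y$ and $r(x,y)$ does not depend on
$x$, up to provable equality. So
\[
l(x,x) = l(x,y) = r(x,y) = r(y,y) = l(y,y)
\]
We now substitute a single name $m$ for $m_1$ and $m_2$, and a single name
$f$ for $f_1$ and $f_2$. The two sides of the hypothesis become the same
term, and we conclude as in Lemma \ref{agree}.
\end{proof}

\section{Eliminating Clashes}

We come back to an arbitrary Pure type system.

\begin{definition}[The system $\T_\eps$]
We extend the syntax with a constant $o$ and with terms $\eps(A)$, and
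$\beta$-reduction with the rules
\[
\eps((x:A) \ra B) \lra \lambda x:A~\eps(B)
\qquad\qquad
\eps(s) \lra o \quad (s \in \mathcal{S})
\]
We write $\equiv$ for the resulting conversion. The system $\T_\eps$, whose
judgements are written with $\ve$, is the system $\T$ with $\equiv$ in the
rule (conv) and with two more rules
\[
\frac{\Delta \ve A:s \quad \Delta \ve t:A}{\Delta \ve \eps(A):A}
~\text{\rm (choice)}
\qquad\qquad
\frac{}{\ve o:s}~\text{\rm (base)}~\langle s,s'\rangle \in \mathcal{A}
\]
\end{definition}

Thus $\eps(A)$ is an element of the inhabited type $A$ that depends on $A$
only. The choice in a product is made pointwise, and the same type $o$ is
chosen in every sort. The latter matters because a clash can give several
sorts to a type. The contexts of $\T_\eps$ are always clash-free and
well-formed in $\T_\eps$.

The three reduction rules are left-linear and do not overlap, so reduction
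is confluent \cite{KOR}. Hence two convertible products have convertible
components, and a sort is convertible neither to a product nor to another
sort.

\begin{lemma}[Basic properties]\label{basic}
The system $\T_\eps$ satisfies thinning and substitution. Moreover, if
$\Delta \ve u:T$, then the following hold.
\begin{enumerate}
\item (Inversion) If $u$ is a variable, then $T$ is convertible to its
  declared type. If $u$ is a sort or $o$, then $T$ is convertible to a
  sort. If $u = (x:C) \ra D$, then $T$ is convertible to a sort, $C$ has a
  sort in $\Delta$, and $D$ has a sort in $\Delta,x:C$. If
  $u = \lambda x:C~v$, then $C$ has a sort, $\Delta,x:C \ve v:D$, and
  $T \equiv (x:C) \ra D$, for some $D$. If $u = v~w$, then
  $\Delta \ve v:(x:C) \ra D$, $\Delta \ve w:C$, and $T \equiv (w/x)D$, for
  some $C$ and $D$. If $u = \eps(A)$, then $T \equiv A$.
\item (Correctness of types) $T$ is a sort or has a sort.
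\item (Subject reduction) If $u \lra u'$, then $\Delta \ve u':T$.
\end{enumerate}
\end{lemma}

\begin{proof}
These are the inductions of \cite[Section 5.2]{Barendregt}. They use only
that conversion is a congruence, stable by substitution, with the
consequences of confluence stated above. The new rules bind no variable,
and are stable by thinning and substitution. Subject reduction has three
new cases, for a conclusion $\eps(A):A$ with premises $A:s$ and $t:A$.
\begin{itemize}
\item If $A \lra A'$, then $A':s$ by induction hypothesis. So $t:A'$ and
  $\eps(A'):A'$, and (conv) gives $\eps(A'):A$.
\item If $A = (x:C) \ra D$, then $D$ has a sort in $\Delta,x:C$, where it is
  inhabited by $(t~x)$. So $\eps(D):D$ and $\lambda x:C~\eps(D):A$.
\item If $A$ is a sort, then $\langle A,s\rangle \in \mathcal{A}$, so
  $o:A$. \qedhere
\end{itemize}
\end{proof}

We fix a finite set $N$ of variables, the names to be eliminated. They are
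never bound, and never declared in a context of $\T_\eps$.

\begin{definition}[Erasure]
The erasure $|t|$ of a term $t$ is obtained by replacing, with a new
constant $\bullet$, each variable of $N$ and each maximal subterm of the
form $\eps(A)$. An erased term is \emph{flexible} if it is generated by the
grammar
\[ F = \bullet \mid F~u \mid \lambda x:A~F \]
and \emph{rigid} otherwise.
\end{definition}

For $x \notin N$, we have $|(u/x)t| = (|u|/x)|t|$. So, if $t$ does not
contain $\eps$ and $t \lra_\beta t'$, then $|t| \lra_\beta |t'|$.
Conversely, a step $|u| \lra_\beta r$ \emph{lifts} to a step
$u \lra_\beta u'$, not under any $\eps$, such that $|u'| = r$.

We shall replace each occurrence of a name with a term $\eps(A)$, where $A$
comes from the declaration used for this occurrence. Two copies of a term
may then be translated differently, and we must show that their
translations are convertible when they are compared. The reason is that a
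flexible term is determined by its type, while a rigid term determines its
type, up to a final sort.

\begin{lemma}[Flexible terms]\label{flex}
If $\Delta \ve u:T$ and $|u|$ is flexible, then $u \equiv \eps(T)$.
\end{lemma}

\begin{proof}
By induction on $u$, using inversion.
\begin{itemize}
\item If $|u| = \bullet$, then $u = \eps(A)$, as $\Delta$ declares no
  variable of $N$, and $T \equiv A$.
\item If $u = v~w$, with $v:(x:C) \ra D$ and $T \equiv (w/x)D$, then
  \[
  u \equiv \eps((x:C) \ra D)~w \equiv (\lambda x:C~\eps(D))~w
    \equiv \eps((w/x)D) \equiv \eps(T)
  \]
\item If $u = \lambda x:C~v$, with $v:D$ and $T \equiv (x:C) \ra D$, then
  $u \equiv \lambda x:C~\eps(D) \equiv \eps(T)$. \qedhere
\end{itemize}
\end{proof}

We write $T_1 \approx T_2$ if $T_1 \equiv T_2$, or if there are terms
$C_1,\ldots,C_n$, with $n \geq 0$, and sorts $s_1$ and $s_2$ such that
$T_i \equiv (x_1:C_1) \ra \cdots \ra (x_n:C_n) \ra s_i$ for $i = 1,2$. This
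relation is invariant by conversion of either side. By confluence,
\begin{equation}\label{inj}
(x:C_1) \ra D_1 \approx (x:C_2) \ra D_2
\quad\text{if and only if}\quad
C_1 \equiv C_2 \text{ and } D_1 \approx D_2
\end{equation}
Moreover, $D_1 \approx D_2$ and $w_1 \equiv w_2$ imply
$(w_1/x)D_1 \approx (w_2/x)D_2$.

\begin{lemma}[Coherence]\label{coherence}
Let $\Delta_1$ and $\Delta_2$ declare the same variables with convertible
types. Assume $\Delta_1 \ve u_1:T_1$, $\Delta_2 \ve u_2:T_2$, and
$|u_1| = |u_2|$.
\begin{enumerate}
\item If $|u_1|$ is rigid, then $u_1 \equiv u_2$ and $T_1 \approx T_2$.
\item If $T_1 \equiv T_2$, or if $T_1$ and $T_2$ are both sorts, then
  $u_1 \equiv u_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction on $|u_1|$. The second statement follows from the first if
$|u_1|$ is rigid. If it is flexible, it follows from Lemma \ref{flex}, as
$\eps(s_1) \equiv o \equiv \eps(s_2)$ for all sorts $s_1$ and $s_2$. We
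prove the first statement, using inversion in each case.
\begin{itemize}
\item If $|u_1|$ is a variable, then $u_1 = u_2$ is this variable, and
  $T_1 \equiv T_2$.
\item If $|u_1|$ is a sort or $o$, then $u_1 = u_2$, and $T_1$ and $T_2$ are
  convertible to sorts.
\item If $u_i = (x:C_i) \ra D_i$, then the $C_i$ have sorts, so
  $C_1 \equiv C_2$ by the second statement. We can therefore use this
  statement in the contexts $\Delta_i,x:C_i$, and get $D_1 \equiv D_2$.
  Again, $T_1$ and $T_2$ are convertible to sorts.
\item If $u_i = \lambda x:C_i~v_i$, with $v_i:D_i$ and
  $T_i \equiv (x:C_i) \ra D_i$, then $C_1 \equiv C_2$ as above. As $|v_1|$
  is rigid, the first statement gives $v_1 \equiv v_2$ and
  $D_1 \approx D_2$. We conclude with (\ref{inj}).
\item If $u_i = v_i~w_i$, with $v_i:(x:C_i) \ra D_i$, $w_i:C_i$, and
  $T_i \equiv (w_i/x)D_i$, then $|v_1|$ is rigid. The first statement and
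  (\ref{inj}) give $v_1 \equiv v_2$, $C_1 \equiv C_2$, and
  $D_1 \approx D_2$. The second statement then gives $w_1 \equiv w_2$. Thus
  $u_1 \equiv u_2$ and $T_1 \approx T_2$. \qedhere
\end{itemize}
\end{proof}

\begin{lemma}[Conversion up to erasure]\label{align}
If $\Delta \ve u:A$, $\Delta \ve B:s$, and $|A| \equiv_\beta |B|$, then
$\Delta \ve u:B$.
\end{lemma}

\begin{proof}
The terms $|A|$ and $|B|$ have a common $\beta$-reduct. Lifting both
reductions, we get reducts $A'$ of $A$ and $B'$ of $B$ such that
$|A'| = |B'|$. If $A$ is a sort, then $A = A' = B'$. Otherwise, $A$ has a
sort. By subject reduction, so do $A'$ and $B'$, and Lemma \ref{coherence}
gives $A' \equiv B'$. In both cases $A \equiv B$, and we use (conv).
\end{proof}

\begin{definition}[Covering]
A context $\Delta$ of $\T_\eps$ covers a context $\Gamma$ of $\T'$ if, for
each declaration $x:A$ of $\Gamma$, there are terms $u$ and $A'$ such that
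$\Delta \ve u:A'$, $|u| = |x|$, and $|A'| = |A|$.
\end{definition}

\begin{lemma}[Key lemma]\label{key}
If $\Delta$ covers $\Gamma$ and $\Gamma \vdash t:A$, then there are terms
$t'$ and $A'$ such that $\Delta \ve t':A'$, $|t'| = |t|$, and $|A'| = |A|$.
\end{lemma}

\begin{proof}
By induction on the derivation of $\Gamma \vdash t:A$. Below, a primed
letter denotes a term with the same erasure as the unprimed one. Note that
the only term whose erasure is a sort $s$ is $s$.
\begin{itemize}
\item For (sort'), we use the corresponding axiom of $\T$ and (weak).
\item For (var'), this is the definition of covering.
\item For (prod), $t = (x:C) \ra D$, where we can take $x$ outside $N$ and
  $\Delta$. By induction hypothesis, $\Delta \ve C':s_1$. By (start) and
  (weak), $\Delta,x:C'$ covers $\Gamma,x:C$. By induction hypothesis
  again, $\Delta,x:C' \ve D':s_2$, and we use (prod).
\item For (abs), $t = \lambda x:C~v$ and $A = (x:C) \ra D$. We obtain $C'$
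  and $D'$ as in the previous case. The third premise gives
  $\Delta,x:C' \ve v':D''$. By Lemma \ref{align},
  $\Delta,x:C' \ve v':D'$, and we use (abs).
\item For (app), $t = v~w$ and $A = (w/x)D$. By induction hypothesis,
  $\Delta \ve v':(x:C') \ra D'$ and $\Delta \ve w':C''$. By correctness of
  types and inversion, $C'$ has a sort. So $\Delta \ve w':C'$ by Lemma
  \ref{align}. Thus $\Delta \ve v'~w':(w'/x)D'$, and the erasure of this
  type is $|A|$.
\item For (conv), the premises are $\Gamma \vdash t:C$ and
  $\Gamma \vdash A:s$, with $C \equiv_\beta A$. By induction hypothesis,
  $\Delta \ve t':C'$ and $\Delta \ve A':s$. As $|C'| \equiv_\beta |A'|$,
  Lemma \ref{align} gives $\Delta \ve t':A'$. \qedhere
\end{itemize}
\end{proof}

\begin{theorem}[Elimination]\label{main}
In any Pure type system, let $\Gamma,\Xi$ be an inhabited extension of
$\Gamma$. If $\Gamma \vdash A:s$ and $\Gamma,\Xi \vdash t:A$, then
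$\Gamma \ve t':A$, where $t'$ is obtained from $t$ by replacing each
occurrence of a name declared in $\Xi$ with a term of the form $\eps(B)$.
\end{theorem}

\begin{proof}
Let $\Xi = c_1:B_1,\ldots,c_n:B_n$ and $N = \{c_1,\ldots,c_n\}$. The context
$\Gamma$ is a context of $\T_\eps$, and it covers itself. Assume that it
covers $\Gamma,c_1:B_1,\ldots,c_{i-1}:B_{i-1}$. In this context, $B_i$ has
a sort $s_i$ and an inhabitant $w_i$. Lemma \ref{key} gives
$\Gamma \ve B'_i:s_i$ and $\Gamma \ve w'_i:B''_i$, with
$|B'_i| = |B''_i| = |B_i|$. By Lemma \ref{align}, $\Gamma \ve w'_i:B'_i$. So
$\Gamma \ve \eps(B'_i):B'_i$. As $|\eps(B'_i)| = \bullet = |c_i|$, the
declaration $c_i:B_i$ is covered too.

Thus $\Gamma$ covers $\Gamma,\Xi$. Lemma \ref{key} gives $\Gamma \ve t':A'$
with $|t'| = |t|$ and $|A'| = |A|$, and Lemma \ref{align} gives
$\Gamma \ve t':A$.
\end{proof}

\begin{example}
In $\HH,\Theta$, the term $(c~a~b~x~y)$ is translated to
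$(\eps(A_1)~a~b~x~y)$ or to $(\eps(A_2)~a~b~x~y)$, according to the
declaration that is used. The first reduces to $\eps(\El~a)$ and the second
to $\eps(\El~b)$. They agree when $a$ is $b$, and neither returns $x$ or
$y$.
\end{example}

\section{What Remains Safe}

\subsection{Predicative Systems}

A Pure type system is \emph{predicative} if there is a function
$\ell:\mathcal{S} \ra \mathbb{N}$ such that $\ell(s_1) < \ell(s_2)$ for each
axiom $\langle s_1,s_2\rangle$, and $\ell(s_1),\ell(s_2) \leq \ell(s_3)$ for
each rule $\langle s_1,s_2,s_3\rangle$. The $\lambda\Pi$-calculus is
predicative. We fix Grothendieck universes
$\omega \in U_0 \in U_1 \in \cdots$, and identify functions with their
graphs.

\begin{lemma}[Pointwise choice]\label{pointwise}
There is a choice function $e$ on non-empty sets such that
$e(X) = \emptyset$ when $\emptyset \in X$, and
$e(\prod_{a \in A} B_a) = (a \mapsto e(B_a))$ for every non-empty product.
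\end{lemma}

\begin{proof}
We define $e(X)$ by induction on the least rank $\mu(X)$ of an element of
$X$. If $\emptyset \in X$, we let $e(X) = \emptyset$. If such a set is a
product, its index set is empty, so the second equation holds.

Otherwise, assume $X = \prod_{a \in A} B_a$. As $X$ is non-empty, it
determines this decomposition: $A$ is the domain of its elements, and
$B_a = \{f(a) \mid f \in X\}$. The rank of $f(a)$ is less than that of $f$,
so $\mu(B_a) < \mu(X)$, and we take the second equation as a definition. In
the remaining case, we use global choice.
\end{proof}

Given a valuation $\rho$, we define a partial interpretation of the terms
of $\T_\eps$:
\[
\begin{array}{c}
\sem{x}_\rho = \rho(x)
\qquad \sem{s}_\rho = U_{\ell(s)}
\qquad \sem{o}_\rho = \emptyset
\qquad \sem{\eps(A)}_\rho = e(\sem{A}_\rho)
\qquad \sem{t~u}_\rho = \sem{t}_\rho(\sem{u}_\rho)\\[4pt]
\sem{(x:A) \ra B}_\rho = \prod_{a \in \sem{A}_\rho} \sem{B}_{\rho,x=a}
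\qquad
\sem{\lambda x:A~t}_\rho = (a \in \sem{A}_\rho \mapsto \sem{t}_{\rho,x=a})
\end{array}
\]
A left-hand side is defined when everything in the right-hand side is. In
particular, $\sem{\eps(A)}_\rho$ requires $\sem{A}_\rho$ to be non-empty,
and $\sem{t~u}_\rho$ requires $\sem{t}_\rho$ to be a function with
$\sem{u}_\rho$ in its domain. A \emph{model} of a clash-free context is a
valuation $\rho$ such that $\rho(x) \in \sem{A}_\rho$ for each of its
declarations $x:A$. On the terms of $\T$, this is the ordinary
set-theoretic semantics.

\begin{lemma}[Soundness]\label{sound}
In a predicative system, if $\Delta \ve t:A$ and $\rho$ is a model of
$\Delta$, then $\sem{t}_\rho$ and $\sem{A}_\rho$ are defined, and
$\sem{t}_\rho \in \sem{A}_\rho$.
\end{lemma}

\begin{proof}
By induction on $t$, if $\sem{u}_\rho$ is defined, then
$\sem{(u/x)t}_\rho$ and $\sem{t}_{\rho,x=\sem{u}_\rho}$ are both undefined,
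or both defined and equal. Next, if $\sem{t}_\rho$ is defined and
$t \lra t'$, then $\sem{t'}_\rho$ is defined and equal to it. For a
$\beta$-redex, this follows from the previous remark, as the argument is in
the domain of the function. For the two other redexes, it follows from
Lemma \ref{pointwise}. It extends to reductions in subterms by induction.
By confluence, two convertible terms whose values are defined have the same
value.

The lemma follows by induction on the derivation. The rule (conv) uses what
precedes, and (app) uses the remark on substitution. The axioms and (prod)
use the conditions on $\ell$. For (base), we have $\emptyset \in U_n$. For
(choice), the second premise shows that $\sem{A}_\rho$ is non-empty. The
other cases are immediate.
\end{proof}

\begin{theorem}\label{sets}
In a predicative Pure type system, if $\Gamma \vdash A:s$ and $A$ is
inhabited in an inhabited extension of $\Gamma$, then $\sem{A}_\rho$ is
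non-empty for every model $\rho$ of $\Gamma$.
\end{theorem}

\begin{proof}
By Theorem \ref{main} and Lemma \ref{sound}.
\end{proof}

For a finite first-order language $L$, let $\HH_L$ extend $\HH$ with a set
$d$, an element of $d$, and a declaration, over $d$, for each function and
predicate symbol of $L$. A closed formula of $L$, possibly with equality,
is then a term of type $\Prop$.

\begin{theorem}\label{exact}
For a closed formula $\phi$ of $L$, the following are equivalent.
\begin{enumerate}
\item The formula $\phi$ is provable in classical logic.
\item The type $(\Prf~\phi)$ is inhabited in $\HH_L,\Theta$.
\item The type $(\Prf~\phi)$ is inhabited in some inhabited extension of
  $\HH_L$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement implies the second by Theorem \ref{em}, as a classical
proof is an intuitionistic proof from instances of the excluded middle. The
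second is an instance of the third.

Assume the third, and consider an $L$-structure whose domain is a subset of
$\omega$. We interpret $\Set$ by the powerset of $\omega$, $\El$ and $\Prf$
by identity functions, $\prop$ by $\{0,1\}$, where $0 = \emptyset$ and
$1 = \{\emptyset\}$, and the logical symbols by their classical truth
functions. We interpret $\nat$ by $\omega$, $\sub$ by comprehension,
$\pair$ and $\fst$ by the functions that return the element they are given,
and $d$ and the symbols of $L$ as in the structure. The remaining
declarations state true principles, and we interpret them by functions that
return $\emptyset$. This is a model of $\HH_L$. By Theorem \ref{sets},
$\phi$ is true in the structure. So $\phi$ is true in all countable
structures, and it is provable by the completeness theorem.
\end{proof}

\subsection{The Calculus of Constructions}\label{seccc}

For the Calculus of constructions, $*$ is the only sort of $o$, and types
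in $\T_\eps$ are unique up to conversion, by the usual induction. With
subject reduction, this gives the usual classification. A well-typed term
is exactly one of the following: a \emph{kind}, of type $\Box$; a
\emph{constructor}, whose type is a kind; or an \emph{object}, whose type
has the type $*$. A constructor of type $*$ is called a type. These classes
are preserved by reduction and by well-typed substitution. No well-typed
term is convertible to $\Box$, so, by inversion, every kind has the form
$(\vec z:\vec C) \ra *$.

We translate $\T_\eps$ into $\T$ by giving a point to each type. The
constant $o$ becomes a variable. This variable and each constructor
variable $x$ get fresh companions $o^\circ$ and $x^\circ$.

\begin{definition}[Pointing]
We define a term $\ov{t}$ for each well-typed term $t$, and a term $t^\circ$
when $t$ is a constructor. If $K$ is a kind and
$\ov{K} = (\vec z:\vec C) \ra *$, we write $K\langle Y\rangle$ for
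$(\vec z:\vec C) \ra Y~\vec z$. We write $[x:A]$ for $x:\ov{A}$ if $A$ is a
type, and for $x:\ov{A},x^\circ:A\langle x\rangle$ if $A$ is a kind. We
write $[u]$ for $\ov{u}$ if $u$ is an object, and for the two terms
$\ov{u},u^\circ$ if $u$ is a constructor. We let $\ov{t} = t$ if $t$ is a
sort, a variable, or $o$, and
\[
\begin{array}{lll}
\ov{(x:A) \ra B} = [x:A] \ra \ov{B}\qquad &
((x:A) \ra B)^\circ = \lambda [x:A]~B^\circ \quad\\[2pt]
\ov{\lambda x:A~t} = \lambda [x:A]~\ov{t} &
(\lambda x:A~t)^\circ = \lambda [x:A]~t^\circ\\[2pt]
\ov{t~u} = \ov{t}~[u] &
(t~u)^\circ = t^\circ~[u]\\[2pt]
\ov{\eps(K)} = \lambda \vec z:\vec C~o &
\eps(K)^\circ = \lambda \vec z:\vec C~o^\circ &
\text{for a kind $K$ as above}\\[2pt]
\ov{\eps(A)} = A^\circ & & \text{for a type $A$}
\end{array}
\]
For $\Delta = x_1:A_1,\ldots,x_n:A_n$, we let
$\ov{\Delta} = o:*,o^\circ:o,[x_1:A_1],\ldots,[x_n:A_n]$.
\end{definition}

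\begin{lemma}[Simulation]\label{simulation}
If $t$ is well-typed and $t \lra t'$, then $\ov{t} \lra_\beta^* \ov{t'}$
and, if $t$ is a constructor, $t^\circ \lra_\beta^* t'^\circ$. If the step
is a $\beta$-step that is not under any $\eps$, then the reduction of
$\ov{t}$ has at least one step.
\end{lemma}

\begin{proof}
By induction on terms, both translations turn the substitution of $u$ for
$x$ into that of $[u]$ for $[x]$. So a $\beta$-step at the root is
translated to one or two $\beta$-steps. The two sides of each rule for
$\eps$ have identical translations. For a step in a subterm, we use the
induction hypothesis, noting that a reduction of $\ov{K}$ is a reduction of
the terms $\vec C$. The last statement holds because, if $t$ is a product,
an abstraction, or an application, then $\ov{t}$ contains $\ov{v}$ for each
immediate subterm $v$ of $t$.
\end{proof}

\begin{lemma}[Typing]\label{typing}
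If $\Delta \ve t:T$, then $\ov{\Delta} \vdash \ov{t}:\ov{T}$ in $\T$. If,
moreover, $t$ is a constructor, then
$\ov{\Delta} \vdash t^\circ:T\langle\ov{t}\rangle$ in $\T$.
\end{lemma}

\begin{proof}
All products can be formed in the Calculus of constructions. In particular,
$K\langle Y\rangle:*$ whenever $Y:\ov{K}$. We also have
\[
{*}\langle Y\rangle = Y
\qquad\qquad
((x:A) \ra K)\langle Y\rangle = [x:A] \ra K\langle Y~[x]\rangle
\]
We proceed by induction on the derivation.
\begin{itemize}
\item The axiom and the rules (base), (start), and (weak) follow from the
  definition of $\ov{\Delta}$.
\item For (prod), we form one or two products. If the result is a type, then
  $B^\circ:\ov{B}$, so $\lambda [x:A]~B^\circ:[x:A] \ra \ov{B}$, as
  required.
\item For (abs), with a body $v$, we form one or two abstractions. If $v$
  has a kind $K$ as its type, then
  $\lambda [x:A]~v^\circ:[x:A] \ra K\langle\ov{v}\rangle$, and this type is
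  convertible to $T\langle\ov{t}\rangle$.
\item For (app), with $v:(x:A) \ra B$ and $u:A$, the terms $[u]$ have the
  types that $[x:A]$ requires. We apply $\ov{v}$ to them and, if $v$ is a
  constructor, $v^\circ$ too. The types are the expected ones, as the
  translations commute with substitution.
\item For (conv), the two types have a common reduct. By subject reduction
  and Lemma \ref{simulation}, their translations are convertible. If they
  are kinds $K$ and $K'$, then so are $K\langle\ov{t}\rangle$ and
  $K'\langle\ov{t}\rangle$.
\item For (choice) at a type $A$, the first premise gives $A^\circ:\ov{A}$.
  At a kind $K$, we have $\lambda \vec z:\vec C~o:\ov{K}$, and
  $\lambda \vec z:\vec C~o^\circ$ has the type $(\vec z:\vec C) \ra o$,
  which is convertible to $K\langle\ov{\eps(K)}\rangle$. \qedhere
\end{itemize}
\end{proof}

\begin{lemma}[Consistency]\label{consistency}
There is no term $t$ such that $\ve t:\bot$.
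\end{lemma}

\begin{proof}
We use the two-valued model that ignores objects. Let $V(*) = \{0,1\}$, and
let $V((x:A) \ra K)$ be $V(K)$ if $A$ is a type, and the set of functions
from $V(A)$ to $V(K)$ if $A$ is a kind. These sets are invariant by
substitution and reduction.

Given values for the constructor variables, a constructor of kind $K$ has a
value in $V(K)$. The value of $o$ is $1$, and that of $\eps(K)$ is the
element of $V(K)$ that is constantly $1$. A product is an implication if
its domain is a type, and a minimum over $V(A)$ if its domain is a kind
$A$. Abstractions over an object and applications to an object are
ignored. The other abstractions and applications have their set-theoretic
meaning. Values commute with substitution, and the two sides of each
reduction rule have the same value.

By induction on derivations, if all the types declared in $\Delta$ have the
value $1$, then so does every type inhabited in $\Delta$. For (choice),
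this is the induction hypothesis for the second premise. But $\bot$ has the
value $0$.
\end{proof}

\begin{theorem}\label{cc}
In the Calculus of constructions, a term that is typable in a well-formed
context, with or without clashes, is strongly $\beta$-normalizing.
Moreover, $\bot$ is not inhabited in any inhabited extension of the empty
context.
\end{theorem}

\begin{proof}
Let $\Gamma = x_1:A_1,\ldots,x_n:A_n$ be well-formed, and let
$N = \{x_1,\ldots,x_n\}$. We build a context $\Delta$ that covers $\Gamma$,
starting from the empty one. If $\Delta$ covers the first $i-1$
declarations, Lemma \ref{key} gives $\Delta \ve A'_i:s$ with
$|A'_i| = |A_i|$. We add a declaration $y_i:A'_i$ to $\Delta$, where $y_i$
is fresh. Then $\eps(A'_i):A'_i$, so $x_i:A_i$ is covered.

If $\Gamma \vdash t:A$, Lemma \ref{key} gives a term $t'$, well-typed in
$\Delta$, such that $|t'| = |t|$. An infinite $\beta$-reduction from $t$
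gives one from $|t|$, which lifts to one from $t'$ with no step under an
$\eps$. By Lemma \ref{simulation}, there is then an infinite
$\beta$-reduction from $\ov{t'}$. This is impossible, as $\ov{t'}$ is
well-typed in $\T$ by Lemma \ref{typing}, and the well-typed terms of the
Calculus of constructions are strongly normalizing \cite{GN}.

The second statement follows from Theorem \ref{main} and Lemma
\ref{consistency}.
\end{proof}

\begin{example}
The context $\CC$ is consistent, by Theorem \ref{inconsistent}, and so is
the context $\Theta$, by Theorem \ref{cc}. They have no name in common.
Their union proves $\bot$, and all the proofs of $\bot$ in this union are
strongly normalizing.
\end{example}

\begin{thebibliography}{99}

\bibitem{BB}
F.~Barbanera \& S.~Berardi (1996): \emph{Proof-irrelevance out of
excluded-middle and choice in the calculus of constructions}. Journal of
Functional Programming 6(3).

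\bibitem{Barendregt}
H.~Barendregt (1992): \emph{Lambda calculi with types}. In: Handbook of
Logic in Computer Science, vol.~2, Oxford University Press, pp.~117--309.

\bibitem{BJP}
J.-P.~Bernardy, P.~Jansson \& R.~Paterson (2012): \emph{Proofs for free:
parametricity for dependent types}. Journal of Functional Programming
22(2).

\bibitem{Diaconescu}
R.~Diaconescu (1975): \emph{Axiom of choice and complementation}.
Proceedings of the American Mathematical Society 51, pp.~176--178.

\bibitem{Dowek}
G.~Dowek (2021): \emph{Interacting Safely with an Unsafe Environment}.
arXiv:2107.07662.

\bibitem{Dunfield}
J.~Dunfield (2012): \emph{Elaborating Intersection and Union Types}.
arXiv:1206.5386.

\bibitem{GN}
H.~Geuvers \& M.-J.~Nederhof (1991): \emph{Modular proof of strong
normalization for the calculus of constructions}. Journal of Functional
Programming 1(2), pp.~155--189.

\bibitem{HarperMitchell}
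R.~Harper \& J.~C.~Mitchell (1999): \emph{Parametricity and variants of
Girard's $J$ operator}. Information Processing Letters 70(1).

\bibitem{Hofmann}
M.~Hofmann (1997): \emph{Syntax and semantics of dependent types}. In:
Semantics and Logics of Computation, Cambridge University Press.

\bibitem{HS}
M.~Hofmann \& T.~Streicher (1997): \emph{Lifting Grothendieck universes}.
Unpublished note.

\bibitem{KOR}
J.~W.~Klop, V.~van Oostrom \& F.~van Raamsdonk (1993): \emph{Combinatory
reduction systems: introduction and survey}. Theoretical Computer Science
121, pp.~279--308.

\bibitem{KECA}
N.~Kraus, M.~Escard\'o, T.~Coquand \& T.~Altenkirch (2017): \emph{Notions
of Anonymous Existence in Martin-L\"of Type Theory}. Logical Methods in
Computer Science 13(1). arXiv:1610.03346.

\bibitem{Obua}
S.~Obua: \emph{Conservative Overloading in Higher-Order Logic}. Report,
Technische Universit\"at M\"unchen.

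\bibitem{Oliveira}
B.~C.~d.~S.~Oliveira, Z.~Shi \& J.~Alpuim (2016): \emph{Disjoint
Intersection Types}. In: International Conference on Functional
Programming.

\bibitem{Park}
S.~Park (2026): \emph{Global Choice without Excluded Middle in Dependent
Type Theory}. arXiv:2610.37498.

\bibitem{PT}
P.-M.~P\'edrot \& N.~Tabareau (2018): \emph{Failure is Not an Option: An
Exceptional Type Theory}. In: European Symposium on Programming.

\bibitem{Reynolds}
J.~C.~Reynolds (1991): \emph{The coherence of languages with intersection
types}. In: Theoretical Aspects of Computer Software, LNCS 526, Springer.

\bibitem{Sacerdoti}
C.~Sacerdoti Coen (2004): \emph{Mathematical Libraries as Proof Assistant
Environments}. In: Mathematical Knowledge Management, LNCS 3119, Springer,
pp.~332--346.

\bibitem{Streicher}
T.~Streicher (1991): \emph{Semantics of Type Theory: Correctness,
Completeness and Independence Results}. Birkh\"auser.

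\end{thebibliography}
\end{document}
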